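# Robust Tensor Completion: Rigidity and the Recovery Window of the Rank plus Zero-Norm Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex surrogates for robust tensor completion are justified by showing that they have the same global solutions as the model that minimizes the tensor average rank plus $\lambda$ times the $\ell_0$-norm. We ask for which tensors, and for which $\lambda$, this common solution is the ground truth. Each entry of an $n_1\times n_2\times n_3$ tensor is observed with probability $p$, and each observation is corrupted with a fixed probability $\alpha<1/2$ by an arbitrary value. We show that the answer is governed by one number $\kappa^\star$, the largest decrease of the average rank per changed entry. Let $N=\max\{n_1,n_2\}n_3$. If $p$ is below a constant multiple of $\kappa^\star N$, then no $\lambda$ works. If $p$ is larger by a factor of order $\log N\log(2n_3)$, then the successful $\lambda$ form an interval whose endpoints have orders $\kappa^\star/p$ and $1/N$. Neither incoherence nor genericity is assumed. In particular, almost every tensor of tubal rank $r$ is recovered from $O(rN\log N\log(2n_3))$ observations. We also show that neither this model nor its convex relaxation dominates the other.

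**Key words.** robust tensor completion, tensor average rank, equivalent surrogates, exact recovery, rigidity, zero patterns

**AMS subject classifications.** 15A69, 15A83, 90C26

## 1. Introduction

Color images, multispectral images and videos are third-order tensors that are often observed only in part and with impulse noise. Robust tensor completion (RTC) seeks a low-rank tensor from such observations. Its basic model minimizes the rank plus $\lambda$ times the number of unfitted observations, and practical methods are introduced as substitutes for this model. This paper asks when the model itself is correct.

The convex substitutes are well understood. Candès et al. [3] proved exact recovery for matrices by minimizing the nuclear norm plus the $\ell_1$-norm. Li [13] obtained it from $O(\mu rn\log^2n)$ entries with a small constant corruption rate, where $\mu$ measures incoherence. Jiang and Ng [8] extended the theory to the tubal rank. These results need joint incoherence, which Chen [5] showed to be unavoidable in polynomial time under the planted clique conjecture. Without corruptions, Hariri [7] and Yan et al. [21] recently reached the optimal order $\mu rn\log n$ for matrices, and Song et al. [17] gave tensor bounds in terms of the multi-rank. However, a decomposition that minimizes the convex objective need not minimize the original one.

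On the nonconvex side, Liu et al. [14] constructed equivalent surrogates for rank and zero-norm problems by exact penalization. Zhao, Bai, Sun and Zheng [22] proved that the bound constrained RTC model with the average rank has the same global solutions as a family of surrogates that includes the MCP and SCAD penalties. Li, Bian and Toh [12] established related equivalences for factorized matrix models. Such theorems hold for each $\lambda>0$, but they do not identify the common solution.

Less is known about that solution. Chandrasekaran et al. [4] and Tanner et al. [19] related low-rank plus sparse decomposition to the matrix rigidity of Valiant [20], in order to study identifiability and ill-posedness. Ashraphijuo et al. [2] gave identifiability conditions for generic matrices with a bounded number of errors. Tan et al. [18] analyzed a rank plus zero-norm decoder over finite fields with random sensing matrices, where the scale $\lambda=1/n$ already appears. To our knowledge, the set of successful $\lambda$ under entry sampling has not been determined, even for real matrices.

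We call this set the *recovery window*. Our contributions are as follows.

- For every tensor, we locate the sampling rate at which the window opens, up to the factor $\log N\log(2n_3)$. Above that rate we determine both endpoints up to constants, and the lower one sharply for worst-case corruption values. A weight of order $1/N$ then works for every tensor.
- We bound the number of supports on which two well-spread tensors can differ. This is the main technical result. It is a nonlinear analogue of Karger's count for matroids [9], and it builds on the sparse bases of Golovnev et al. [6] and Alon et al. [1] and on the zero-pattern argument of Rónyai et al. [16].
- For almost every tensor of tubal rank $r$, we obtain recovery from $O(rN\log N\log(2n_3))$ observations. Compared with [8, 13], there is no incoherence condition, every $\alpha<1/2$ is allowed, the corruption values may depend on the sample, and one logarithm suffices for bounded $n_3$.
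- We give matrices that the convex relaxation recovers although their window is empty, and matrices for which the opposite holds.

These results concern global minimizers. We do not claim an efficient algorithm.

Section 2 fixes notation and Section 3 states the main theorem. Sections 4 and 5 prove its two halves. Section 6 treats examples and Section 7 concludes. The counting arguments are in the appendices.

## 2. Preliminaries

Let $[m]=\{1,\dots,m\}$ and
$$n=\max\{n_1,n_2\},\quad \widetilde n=\min\{n_1,n_2\},\quad N=nn_3,\quad \Lambda=\log N\,\log(2n_3).$$
We assume throughout that $N\ge3$ and $n\ge\log N$. The constants $c,C>0$ depend only on the parameters $\alpha,\eta$ introduced below and may change from line to line. In the proofs, $O(\cdot)$ hides absolute constants.

The Fourier slices of a tensor $\mathcal T$ are the matrices
$$\widehat T_t=\sum_{\ell=1}^{n_3}\mathcal T(:,:,\ell)\,e^{-2\pi \mathrm i(\ell-1)t/n_3},\qquad t\in\mathbb Z_{n_3}.$$
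Its block circulant matrix $\operatorname{bcirc}(\mathcal T)$ is unitarily equivalent to the block diagonal matrix of the $\widehat T_t$. We write $\|\mathcal T\|=\max_t\|\widehat T_t\|$, while $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The t-product $\mathcal A*\mathcal B$ has Fourier slices $\widehat A_t\widehat B_t$ [10]. A *tube* is a fiber $\mathcal T(i,j,:)$.

**Definition 2.1** (Average rank [15]). $\operatorname{rank}_a(\mathcal T)=\frac1{n_3}\sum_t\operatorname{rank}\widehat T_t=\frac1{n_3}\operatorname{rank}\operatorname{bcirc}(\mathcal T)$. The tubal rank is $\max_t\operatorname{rank}\widehat T_t$.

The word *slice* alone means a horizontal or lateral slice, so a slice has at most $N$ entries. The subtensor $\mathcal T[A,B]$ keeps the horizontal slices in $A$ and the lateral slices in $B$. The number of deleted slices is $w(A,B)=|A^c|+|B^c|$.

**Definition 2.2** (Spread tensor). A tensor $\mathcal T$ is *$\varepsilon$-spread* if $\operatorname{rank}_a(\mathcal T[A,B])\ge\operatorname{rank}_a(\mathcal T)-\varepsilon\, w(A,B)$ for all $A,B$.

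## 3. The Recovery Window of the Robust Tensor Completion Model

### 3.1. The Model and Its Equivalent Surrogates

Fix a nonzero $\mathcal L^\star\in\mathbb R^{n_1\times n_2\times n_3}$, and put $r=\operatorname{rank}_a(\mathcal L^\star)$ and $\mathcal X=\mathcal L^\star+\mathcal M^\star$. The model of [22] is
$$
\begin{aligned}
\min_{\mathcal L,\mathcal M}\ &\operatorname{rank}_a(\mathcal L)+\lambda\|\mathcal M\|_0\\
\text{s.t. }&\mathcal P_\Omega(\mathcal L+\mathcal M)=\mathcal P_\Omega(\mathcal X),\quad\|\mathcal M\|_\infty\le b_m,\quad\|\mathcal L\|\le b_l,
\end{aligned}\tag{3.1}
$$
where $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. We allow infinite bounds and assume that $(\mathcal L^\star,\mathcal M^\star)$ is feasible.

**Assumption 3.1.** Each position belongs to $\Omega$ independently with probability $p$. Each element of $\Omega$ belongs to the corrupted set $S$ independently with probability $\alpha\in(0,1/2)$. The tensor $\mathcal M^\star$ has support $S$, and its values may depend arbitrarily on $\Omega$ and $S$.

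The *recovery window* $W$ is the set of $\lambda>0$ for which $(\mathcal L^\star,\mathcal M^\star)$ is the unique minimizer of (3.1). It is an interval, because the objective is affine in $\lambda$.

Up to a positive factor, the surrogates of [22] replace the objective by
$$\frac1{n_3}\sum_{t,j}\theta\big(\rho\,\sigma_j(\widehat L_t)\big)+\lambda\sum_{i,j,\ell}\theta\big(\rho|\mathcal M_{ij\ell}|\big),\tag{3.2}$$
where $\theta(0)=0$, $0\le\theta\le1$, and $\theta(s)=1$ for large $s$. For finite bounds, [22, Corollary 3.2] states that the solution set is unchanged when $\rho$ is large enough. Hence $W$ is also the set of $\lambda$ for which these surrogates recover the ground truth for all large $\rho$.

### 3.2. Fragility

**Definition 3.2.** The *fragility* of $\mathcal L^\star$ is
$$\kappa^\star=\max_{\mathcal L\ne\mathcal L^\star}\frac{r-\operatorname{rank}_a(\mathcal L)}{\|\mathcal L-\mathcal L^\star\|_0}.\tag{3.3}$$
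We call $\mathcal L^\star$ *$(\nu,\kappa)$-rigid* if, for all $\mathcal L,A,B$,
$$\operatorname{rank}_a(\mathcal L[A,B])\ge r-\nu\,w(A,B)-\kappa\,\|(\mathcal L-\mathcal L^\star)[A,B]\|_0.\tag{3.4}$$

The maximum exists because the ratio takes finitely many values. For matrices, $1/\kappa^\star$ is the minimum of $\operatorname{Rig}(k)/(r-k)$ over $k<r$, where Valiant's rigidity $\operatorname{Rig}(k)$ is the number of changes needed to reach rank at most $k$.

Every $\mathcal L^\star$ is $(\kappa^\star N,\kappa^\star)$-rigid. Indeed, padding $\mathcal L[A,B]$ with zeros preserves its average rank and creates at most $Nw(A,B)$ further differences from $\mathcal L^\star$.

### 3.3. The Main Theorem

**Theorem 3.3.** *Let Assumption 3.1 hold with $p\ge1/\widetilde n$, and fix $\eta\in(0,1)$ and a maximizer $\mathcal L^\circ$ in (3.3). With probability at least $1-N^{-3}-2e^{-cn}$, the following statements hold.*

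*(i) If $p\ge C\Lambda\kappa^\star N$, then*
$$W\supseteq\left[\frac{(1+\eta)\kappa^\star}{(1-2\alpha)p},\ \frac cN\right]\ne\emptyset.$$

*(ii) If the bounds $b_l,b_m$ are infinite, or large enough to satisfy (4.1) below, then*
$$W\subseteq\left[\frac{(1-\eta)\kappa^\star}{(1-\alpha)p},\ \frac8{\alpha N}\right].$$
*In particular, $W=\emptyset$ if $p\le c\kappa^\star N$.*

Part (ii) follows from Theorem 4.1. Part (i) is Theorem 5.4 with $(\nu,\kappa)=(\kappa^\star N,\kappa^\star)$.

Both proofs compare clean and corrupted observations. Put $\Gamma=\Omega\setminus S$, and for a set $F$ of positions let
$$D(F)=|F\cap\Gamma|-|F\cap S|.$$
If $(\mathcal L,\mathcal M)$ is feasible and $G=\operatorname{supp}(\mathcal L-\mathcal L^\star)$, then $\mathcal M$ is nonzero on $G\cap\Gamma$ and on $S\setminus G$. Therefore
$$\|\mathcal M\|_0\ge|S|+D(G).\tag{3.5}$$

## 4. Necessary Conditions

If $\lambda$ is large, one extra unit of rank pays for itself by absorbing noise. If $\lambda$ is small, it pays to give up part of the signal.

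**Theorem 4.1.** *Let Assumption 3.1 hold with $p\ge1/\widetilde n$, and let $\eta\in(0,1)$. Fix any $\mathcal L^\circ$ of average rank less than $r$, and let $\kappa^\circ$ be its ratio in (3.3). With probability at least $1-2e^{-cn}$, whenever*
$$b_l\ge\max\Big\{\|\mathcal L^\circ\|,\ \|\mathcal L^\star\|+n_3\sqrt{n/p}\,\|\mathcal M^\star\|_\infty\Big\},\qquad b_m\ge\|\mathcal X-\mathcal L^\circ\|_\infty,\tag{4.1}$$
*the ground truth can be a minimizer of (3.1) only if*
$$\frac{(1-\eta)\kappa^\circ}{(1-\alpha)p}\le\lambda\le\frac8{\alpha N}.\tag{4.2}$$

*Proof.* By symmetry, let $n=n_2$. Put $a=\lfloor1/p\rfloor\le n_1$, and consider the $N$ disjoint fibers $[a]\times\{j\}\times\{\ell\}$. Call a fiber good if it contains exactly one observed position and that position is corrupted. This has probability
$$ap\alpha(1-p)^{a-1}\ge\frac{\alpha}{2e}>\frac\alpha6.$$
By the Chernoff bound, at least $\alpha N/8$ fibers are good, with probability at least $1-e^{-cN}$.

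Let $\Delta$ be constant on each good fiber, with the value of $\mathcal M^\star$ at its observed position, and zero elsewhere. Its first $a$ horizontal slices coincide and the others vanish. Hence $\operatorname{rank}_a(\Delta)\le1$ and $\|\Delta\|\le n_3\sqrt{an}\,\|\mathcal M^\star\|_\infty$. The pair $(\mathcal L^\star+\Delta,\mathcal M^\star-\mathcal P_\Omega\Delta)$ is feasible and changes the objective by at most $1-\lambda\alpha N/8$. This proves the upper bound.

Next let $G^\circ=\operatorname{supp}(\mathcal L^\circ-\mathcal L^\star)$ and $g^\circ=|G^\circ|$. Since $\kappa^\circ g^\circ\ge1/n_3$, we have $\kappa^\circ Ng^\circ\ge n$. Put
$$q=\max\{(1-\alpha)p,\ \alpha\kappa^\circ N/32\}.$$
Then $\mathbb E|G^\circ\cap\Gamma|\le qg^\circ$ and $qg^\circ\ge\alpha n/32$. Thus $|G^\circ\cap\Gamma|\le(1+\eta)qg^\circ$ with probability at least $1-e^{-cn}$.

The feasible pair $(\mathcal L^\circ,\mathcal P_\Omega(\mathcal X-\mathcal L^\circ))$ changes the objective by at most $-\kappa^\circ g^\circ+\lambda|G^\circ\cap\Gamma|$. Optimality therefore requires $\lambda\ge\kappa^\circ/((1+\eta)q)$. If $q=\alpha\kappa^\circ N/32$, this contradicts the upper bound. Otherwise it gives (4.2). ∎

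*Remark 4.2.* Suppose that $p\ge\kappa^\circ N$ and that $\mathcal M^\star=\mathcal L^\circ-\mathcal L^\star$ on $S\cap G^\circ$. The second competitor then has exactly $|S|+D(G^\circ)$ errors. Since $pg^\circ\ge n$, Bernstein's inequality gives $D(G^\circ)\le(1+\eta)(1-2\alpha)pg^\circ$ with probability at least $1-e^{-cn}$. So $1-\alpha$ can be replaced by $1-2\alpha$ in (4.2), and the lower endpoint in Theorem 3.3(i) has the sharp constant.

*Remark 4.3.* The weight $1/\sqrt{pN}$ used for the convex model in [8] violates (4.2) once $N>64/\alpha^2$. Moreover, (3.2) never exceeds the objective of (3.1), so (4.2) is necessary for every surrogate that agrees with that objective at the ground truth. For the MCP, it suffices that its threshold $\gamma$ be at most all nonzero $\sigma_j(\widehat L^\star_t)$ and $|\mathcal M^\star_{ij\ell}|$.

## 5. Sufficient Conditions

We now show that, up to constants, no competitor does better than these two. By (3.5), we need a lower bound on $D(G)$ that is uniform in $\mathcal L$. A set of size $g$ violates the natural bound with probability about $e^{-cpg}$, so we need a count of supports whose logarithm is a small multiple of $pg$, even for small $g$.

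A *rational map of degree at most $d$* has coordinates $f_e/f_0$, where $f_0$ and the $f_e$ are complex polynomials of degree at most $d$. Its image is taken over the points where $f_0\ne0$.

**Proposition 5.1.** *Let $\mathcal Y^\star$ be an $\varepsilon$-spread tensor of size $a\times b\times n_3$, where $a,b\le n$ and $\varepsilon>0$. For $g\ge1$, let $\mathfrak Y$ be the set of $\varepsilon$-spread tensors $\mathcal Y$ with $\|\mathcal Y-\mathcal Y^\star\|_0=g$.*

*(i) The set $\mathfrak Y$ is empty unless $\varepsilon g>1/4$.*

*(ii) It is covered by the images of $e^{O(\varepsilon g\Lambda)}$ rational maps, each with at most $80\varepsilon g$ variables and degree $e^{O(\Lambda)}$.*

*(iii) The differences $\mathcal Y-\mathcal Y^\star$, for $\mathcal Y\in\mathfrak Y$, have at most $e^{O(\varepsilon g\Lambda)}$ distinct supports.*

The proof is in Appendix B.1. An arbitrary competitor need not be spread, but it contains a spread subtensor, and the deleted slices are paid for by its rank.

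**Lemma 5.2.** *Let $\mathcal L^\star$ be $\nu$-spread and put $\varepsilon=3\nu$. For every $\mathcal L$ there are $A,B$ such that $\mathcal L[A,B]$ and $\mathcal L^\star[A,B]$ are $\varepsilon$-spread and*
$$k:=\operatorname{rank}_a(\mathcal L)-\operatorname{rank}_a(\mathcal L[A,B])\ge2\nu\,w(A,B).\tag{5.1}$$

*Proof.* Choose $A,B$ to minimize
$$\operatorname{rank}_a(\mathcal L[A,B])+\operatorname{rank}_a(\mathcal L^\star[A,B])+\varepsilon\,w(A,B).$$
Comparison with smaller pairs shows that both subtensors are $\varepsilon$-spread. Comparison with $([n_1],[n_2])$ gives $k+\nu w(A,B)\ge\varepsilon w(A,B)$. ∎

For each $\mathcal L$, fix such a pair independently of $\Omega$ and $S$, and put $g=\|(\mathcal L-\mathcal L^\star)[A,B]\|_0$. Since $\mathcal L^\star\ne0$ forces $\nu>0$, we have $k=0$ exactly when $w(A,B)=0$.

**Lemma 5.3.** *Let Assumption 3.1 hold, let $\mathcal L^\star$ be $\nu$-spread, and let $0<\beta<1-2\alpha$. There is $C_0=C_0(\alpha,\beta)$ such that, if $p\ge C_0\nu\Lambda$, then with probability at least $1-N^{-3}$,*
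$$D\big(\operatorname{supp}(\mathcal L-\mathcal L^\star)\big)\ge\beta pg-C_0kN\qquad\text{for all }\mathcal L.\tag{5.2}$$

The proof is in Appendix B.2. The last term has no logarithm, and this is what gives the upper endpoint its correct order.

**Theorem 5.4.** *Let Assumption 3.1 hold, let $\eta\in(0,1)$, and let $\mathcal L^\star$ be $(\nu,\kappa)$-rigid. If $p\ge C\nu\Lambda$, then with probability at least $1-N^{-3}$, the window $W$ contains every $\lambda$ with*
$$\frac{(1+\eta)\kappa}{(1-2\alpha)p}\le\lambda\le\frac cN.$$

*Proof.* Taking $\mathcal L=\mathcal L^\star$ in (3.4) shows that $\mathcal L^\star$ is $\nu$-spread. Apply Lemma 5.3 with $\beta=(1-2\alpha)/(1+\eta/2)$, and take $c=1/(4C_0)$.

Let $(\mathcal L,\mathcal M)$ be feasible. By (3.4) and (5.1),
$$\operatorname{rank}_a(\mathcal L)-r\ge k-\nu w(A,B)-\kappa g\ge k/2-\kappa g.$$
By (3.5) and (5.2), its objective exceeds that of the ground truth by at least
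$$k\left(\tfrac12-\lambda C_0N\right)+g(\lambda\beta p-\kappa).$$
Both coefficients are positive, so the excess is positive unless $k=g=0$. In that case $\mathcal L=\mathcal L^\star$ and $\mathcal M=\mathcal M^\star$ on $\Omega$. Any nonzero entry of $\mathcal M$ outside $\Omega$ then increases the objective. ∎

## 6. Examples

### 6.1. Generic and Incoherent Tensors

**Proposition 6.1.** *Let $1\le r\le\widetilde n$ be an integer with $2r<n_1+n_2$. For almost all $\mathcal A\in\mathbb R^{n_1\times r\times n_3}$ and $\mathcal B\in\mathbb R^{r\times n_2\times n_3}$, the tensor $\mathcal L^\star=\mathcal A*\mathcal B$ satisfies*
$$\frac r{n_1n_2n_3}\le\kappa^\star\le\frac{n_1+n_2-r}{n_1+n_2-2r}\cdot\frac r{n_1n_2n_3}.$$

*Proof.* For almost all factors, their entries are algebraically independent over $\overline{\mathbb Q}$, and so are the entries of their Fourier slices. Then every $\widehat L^\star_t$ has rank $r$, and $\mathcal L=0$ gives the lower bound.

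The matrices of rank at most $r$ form a variety of dimension $r(n_1+n_2-r)$. Thus $\mathcal L^\star$ has algebraically independent entries on some set $T$ of $d=n_3r(n_1+n_2-r)$ positions. Translations in $\mathbb Z_{n_1}\times\mathbb Z_{n_2}\times\mathbb Z_{n_3}$ are induced by permutations of the entries of the factors. Hence every translate of $T$ has the same property.

Let $\mathcal L$ have Fourier ranks $k_t$ with mean $k<r$, and let it differ from $\mathcal L^\star$ in $g$ positions. Some translate of $T$ contains at most $dg/(n_1n_2n_3)$ of them. Bounding the transcendence degree of the entries of $\mathcal L$ from both sides gives
$$d\left(1-\frac g{n_1n_2n_3}\right)\le\sum_tk_t(n_1+n_2-k_t)\le n_3k(n_1+n_2-k).$$
Therefore $(r-k)(n_1+n_2-r-k)\le r(n_1+n_2-r)g/(n_1n_2n_3)$, which proves the upper bound. ∎

For $r\le(n_1+n_2)/3$ this gives $\kappa^\star N\le2r/\widetilde n$. By Theorem 3.3, almost every such tensor is recovered with $\lambda=c/N$ once the expected number of observations is at least $CrN\Lambda$. The number of free parameters has order $rN$.

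For a general $\mathcal L^\star$, let $U_t,V_t$ be the factors in a compact SVD of $\widehat L_t^\star$. Call $\mathcal L^\star$ *$\mu$-incoherent* if, for all $i,j$,
$$\frac1{n_3}\sum_t\|U_t^He_i\|^2\le\frac{\mu r}{n_1},\qquad\frac1{n_3}\sum_t\|V_t^He_j\|^2\le\frac{\mu r}{n_2}.$$
Here $r$ is the average rank, which can be far below the tubal rank.

**Proposition 6.2.** *A $\mu$-incoherent tensor is $\big(\mu r/\widetilde n,\ \mu^2r^2/(n_1n_2)\big)$-rigid.*

*Proof.* Let $U\Sigma V^T$ be a compact SVD of $\operatorname{bcirc}(\mathcal L^\star)$. The two averages above are the diagonal entries of $UU^T$ and $VV^T$. Draw sets $I,J$ of size $n_3r$ independently, with probabilities $\det(U[I,:])^2$ and $\det(V[J,:])^2$. By the Cauchy–Binet formula, their inclusion probabilities are these diagonal entries.

The submatrix on $I\times J$ is nonsingular. Deleting one of its rows or columns, or changing one of its entries, lowers its rank by at most one. Each slice gives $n_3$ rows or columns of the block circulant matrix, and each tensor entry gives $n_3$ matrix entries. Taking expectations and dividing by $n_3$ proves (3.4). ∎

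*Remark 6.3.* For $n\times n$ matrices, both thresholds on $p$ in Theorem 3.3 are attained up to constants. Let $E_s$ be the $s\times s$ matrix of ones. For $E_n$ we have $\kappa^\star N=1/n$. If $p\le(\log n)/(2n)$, then with high probability some row is unobserved, and so $W=\emptyset$. In contrast, $I_r\otimes E_{n/r}$ has $\mu=1$ and $\kappa^\star=r^2/n^2$. When $r\ge\log n$, Proposition 6.2 and Theorem 5.4 recover it as soon as $p\ge C\kappa^\star N$.

### 6.2. Comparison with the Convex Model

Let $n_3=1$ and $n_1=n_2=n=rs$, where $r$ is a power of two and
$$C\sqrt n\le r\le cn/\log^2n.$$
Take $p=1/4$, a small constant $\alpha$, $b_m=1$ and $b_l=n$. Let the corruptions be $\pm1/2$, with signs fixed in advance. The convex model minimizes $\|L\|_*+\lambda\|M\|_1$ under the constraints of (3.1). Both examples hold with probability tending to one.

**Example 6.4** (Only the convex model recovers). Let $H$ be the Sylvester–Hadamard matrix of order $r$, and let $L^\star=(H\otimes E_s)/(2r)$. Its singular factors $U,V$ have squared row norms $r/n$, and $\|UV^T\|_\infty=\sqrt r/n$. For such factors, [13, Theorem 1.3] states that the convex model without bounds, with $\lambda=(pn\log n)^{-1/2}$, is exact with probability $1-O(n^{-3})$, provided that $\alpha$ is small and $Cr\log^2n/n<p<1/2$. Adding bounds that the ground truth satisfies preserves exactness.

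Since $(H^{-1})_{11}=1/r$, the matrix $H-re_1e_1^T$ is singular. Thus $L^\circ=((H-re_1e_1^T)\otimes E_s)/(2r)$ has $\kappa^\circ=r^2/n^2$, and it satisfies (4.1). The interval (4.2) is empty. The ground truth therefore minimizes (3.1) for no $\lambda$, and the same is true for the equivalent surrogates.

**Example 6.5** (Only the nonconvex model recovers). Let $L^\star$ be a generic matrix of rank $r$ that is close enough to $I_r\otimes E_s$ to have $\|L^\star\|<n$ and $\|L^\star\|_*/\|L^\star\|_1\ge r/(2n)$. By Proposition 6.1 and Theorem 3.3, $W\ne\emptyset$.

Suppose that the ground truth solves the convex model with some weight $\lambda$. For small $\tau>0$, compare it with $((1-\tau)L^\star,M^\star+\tau\mathcal P_\Omega L^\star)$ and with $(L^\star+\tau M^\star,(1-\tau)M^\star)$. This gives
$$\frac r{2n}\le\lambda\le\frac{\|M^\star\|_*}{\|M^\star\|_1}\le\sqrt{\frac n{|S|}}.$$
Since $|S|\ge\alpha n^2/8$ with high probability, this contradicts $r\ge C\sqrt n$.

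## 7. Conclusions

The fragility of the ground truth determines when the average rank plus zero-norm model and its equivalent surrogates are exact. The recovery window opens near $p=\kappa^\star N$ and extends from order $\kappa^\star/p$ to order $1/N$. Equivalence with this model removes the need for incoherence on generic tensors, but it can lose structured signals that the convex model recovers.

We have not determined the sharp constant of the upper endpoint or its behavior as $\alpha\to0$. We also do not know whether the factor $\log(2n_3)$ is necessary.

## Appendix A. Zero Tests

A *test procedure* receives $z\in\mathbb C^m$ and asks finitely many questions of the form "is $f(z)=0$?". The next polynomial $f$, and the decision to stop, depend only on the previous answers. A *run* is the complete sequence of answers on some input. The following lemma is an adaptive form of the argument in [16].

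**Lemma A.1.** *Consider a collection of runs of a test procedure. Suppose that, for each run, the product of the polynomials found nonzero lies in a vector space $V$. Then the collection has at most $\dim V$ runs.*

*Proof.* Order the runs lexicographically, with "zero" before "nonzero". Let run $a$ have product $f_a$ and be produced by the input $z_a$. Then $f_a(z_a)\ne0$. If $b<a$, the first question on which the two runs differ gives a factor of $f_a$ that vanishes at $z_b$. The matrix $(f_a(z_b))$ is thus triangular and nonsingular, so the $f_a$ are linearly independent. ∎

Our procedures compute with fractions whose denominators are known to be nonzero, and they test a fraction through its numerator.

Given an order of the rows of a matrix, its *greedy basis* consists of the rows outside the span of their predecessors. The number of greedy rows in a final segment of the order equals the rank lost by deleting that segment.

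For a matrix with at most $n$ rows and columns, $n^2$ tests of minors find the greedy basis and a maximal nonsingular submatrix. One keeps a nonsingular submatrix on the selected rows, and tries to border it with the next row and each column. Finally, if $Y[I,J]$ is nonsingular, then
$$\operatorname{rank}\big(Y-Y[:,J]\,Y[I,J]^{-1}Y[I,:]\big)=\operatorname{rank}Y-|I|.\tag{A.1}$$

## Appendix B. Proofs of the Results in Section 5

### B.1. Proof of Proposition 5.1

Let $\mathcal Y\in\mathfrak Y$, $\Delta=\mathcal Y-\mathcal Y^\star$ and $d=1/(4\varepsilon)$. We call horizontal slices rows and lateral slices columns. The *weight* of a slice or tube is its number of nonzero entries in $\Delta$. Let $g_i$ be the weight of row $i$ and $s_{ij}$ that of tube $(i,j)$. We reconstruct $\mathcal Y$ from a short discrete description and a few complex numbers.

**Step 1: the difference lies in few slices.** Let $R_0,Q_0$ be the sets of rows and columns of weight greater than $d$. Then $h_0:=|R_0|+|Q_0|\le8\varepsilon g$. Let $Z,Z'$ be the sets of nonzero rows and columns of $\Delta'=\Delta[R_0^c,Q_0^c]$, and put
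$$z=|Z|+|Z'|,\qquad R=R_0\cup Z,\qquad Q=Q_0\cup Z'.$$

Fix $t$. Consider the vectors $x\in\mathbb C^Z$ that extend to some $\widetilde x$ supported on $R_0^c$ with $\widetilde x^T\widehat Y_t=0$. They form a subspace of codimension at most $\operatorname{rank}\widehat Y_t-\operatorname{rank}\widehat Y_t[R^c,:]$. Likewise, the $y\in\mathbb C^{Z'}$ that extend to some $\widetilde y$ supported on $Q_0^c$ with $\widehat Y_t^\star\widetilde y=0$ form a subspace of codimension at most $\operatorname{rank}\widehat Y^\star_t-\operatorname{rank}\widehat Y^\star_t[:,Q^c]$. For such vectors,
$$x^T\widehat\Delta_t[Z,Z']\,y=\widetilde x^T(\widehat Y_t-\widehat Y^\star_t)\,\widetilde y=0.$$
So $\operatorname{rank}\widehat\Delta_t[Z,Z']$ is at most the sum of the two codimensions. Averaging over $t$ gives $\operatorname{rank}_a(\Delta')\le\varepsilon(h_0+z)$.

On the other hand, $\operatorname{bcirc}(\Delta')$ has $n_3|Z|$ nonzero rows and at most $d$ nonzero entries per column. A column basis must meet every nonzero row, so $\operatorname{rank}_a(\Delta')\ge|Z|/d$. The same holds for $Z'$, and hence $\operatorname{rank}_a(\Delta')\ge2\varepsilon z$. Thus $z\le h_0$, and
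$$h:=|R|+|Q|\le16\varepsilon g,\qquad \Delta[R^c,Q^c]=0.\tag{B.1}$$
If $h_0=0$, then $\Delta=0$, which is excluded. So some slice has weight greater than $d$, and (i) follows.

**Step 2: bases of small weight.** For an order $\pi$ of $R^c$, let $K_t(\pi)$ be the greedy row basis of $\widehat Y_t^\star[R^c,Q^c]$. Define $x_\pi\in\mathbb R^{R^c}$ by $(x_\pi)_i=|\{t:i\in K_t(\pi)\}|/n_3$. Let
$$\mathcal V=\Big\{v\in[0,d]^{R^c}:\sum_iv_i\le g\Big\}.$$
If $\pi$ sorts $v\in\mathcal V$ increasingly, then each set $\{i:v_i>\tau\}$ is a final segment. Since $\mathcal Y^\star$ is $\varepsilon$-spread,
$$\langle x_\pi,v\rangle\le\int_0^d\varepsilon\big(|\{i:v_i>\tau\}|+h\big)\,d\tau\le\varepsilon(g+dh)\le5\varepsilon g.$$
By the minimax theorem, one convex combination of the $x_\pi$ satisfies this bound for all $v\in\mathcal V$. By Carathéodory's theorem, it can be taken to involve at most $n+1$ orders. Fix such a list of orders for each $(R,Q)$. The list does not otherwise depend on $\mathcal Y$, and one of its members $\pi$ satisfies the bound for $v=(g_i)_{i\in R^c}$.

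Order all rows by taking $R^c$ in the order $\pi$, followed by $R$ in order of increasing weight. Let $I_t$ be the greedy row basis of $\widehat Y_t$. By (B.1), it contains $K_t(\pi)$. Summed over $t$, the weights of its rows are bounded as follows.

- The rows in $K_t(\pi)$ contribute at most $5\varepsilon n_3g$.
- The other rows of $I_t\setminus R$ number at most $\operatorname{rank}\widehat Y_t-\operatorname{rank}\widehat Y_t[R^c,Q^c]$ and have weight at most $d$. They contribute at most $\varepsilon n_3hd\le4\varepsilon n_3g$.
- Each set $\{i\in R:g_i>\tau\}$ is a final segment. Integrating over $\tau$ shows that the rows of $I_t\cap R$ contribute at most $\varepsilon n_3g$.

Consequently,
$$\sum_t\sum_{i\in I_t}g_i\le10\varepsilon n_3g.\tag{B.2}$$
The same construction gives column bases $J_t$ with the same bound.

**Step 3: the description.** Choose $t_0\in\mathbb Z_{n_3}$ and write $t=t_0+u$ with $0\le u<n_3$. Put $m_0=0$, and for $u\ge1$ let $m_u$ be the largest power of two not exceeding $u$. Call tube $(i,j)$ *uncertain at $t$* if $2s_{ij}>m_u$. This implies $u<4s_{ij}$, so for fixed $t$ and uniformly random $t_0$ it has probability at most $4s_{ij}/n_3$. By (B.2), we can choose $t_0$ so that
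$$T=\{(i,j,t):(i,j)\text{ is uncertain at }t,\text{ and }i\in I_t\text{ or }j\in J_t\}$$
has at most $80\varepsilon g$ elements.

The discrete description of $\mathcal Y$ consists of:

- the ordered sets $R$ and $Q$, with the largest tube weight in each of their slices;
- the indices of the two orders chosen from the lists, and $t_0$;
- the set $T$, with two flags per element that record whether $i\in I_t$ and whether $j\in J_t$.

Since $\varepsilon g>1/4$, there are $N^{O(\varepsilon g)}$ descriptions. The complex input is the vector $(\widehat Y_t(i,j))_{(i,j,t)\in T}$.

**Step 4: reconstruction.** Fix a description. We process the frequencies in rounds of equal $m_u$, so there are at most $2+\log_2n_3$ rounds. In the round with $m_u=m$, the numbers $\delta_v=\widehat\Delta_{t_0+v}(i,j)$ are already known for $0\le v<m$.

We first apply Prony's classical method to each tube. The sequence $\delta_v$ is a combination, with nonzero coefficients, of the $v$th powers of $s=s_{ij}$ distinct $n_3$th roots of unity. Suppose that $2s\le m$. Then $s$ is the largest $\sigma\le m/2$ with $\det(\delta_{v+v'})_{0\le v,v'<\sigma}\ne0$, where the empty determinant is one. Append the row $(1,\zeta,\dots,\zeta^s)$ to the matrix $(\delta_{v+v'})_{0\le v<s,\,0\le v'\le s}$. The resulting determinant vanishes exactly when $\zeta$ is one of the $s$ roots.

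Zero tests thus identify these roots. Once they are known, every $\delta_u$ is a fixed linear combination of $\delta_0,\dots,\delta_{s-1}$. We perform these steps on all tubes, and predict zero if the number of roots found is not the computed $s$. The prediction is correct on every tube that is not uncertain.

For each $t$ in the round, form $P_t$ by adding the predictions to $\widehat Y^\star_t$ and then overwriting the entries indexed by $T$ with the input. Then $P_t$ agrees with $\widehat Y_t$ at every tube that is not uncertain, on the rows $I_t$, and on the columns $J_t$.

It remains to find suitable bases. Let $R_t$ consist of the rows of $R$ that belong to $I_t$ or have no uncertain tube at $t$. Define $Q_t\subseteq Q$ similarly. The description determines both sets, because a row of $I_t$ with an uncertain tube is flagged in $T$, and likewise for columns.

By (B.1), $P_t$ is correct on $R^c\times(Q^c\cup Q_t)$. These columns include $J_t$, so the rows of this submatrix satisfy the same linear relations as the corresponding full rows of $\widehat Y_t$. Its greedy basis is therefore $I_t\setminus R$. Symmetrically, we compute $J_t\setminus Q$.

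We now know the sets $(I_t\setminus R)\cup R_t\supseteq I_t$ and $(J_t\setminus Q)\cup Q_t\supseteq J_t$. All of these rows and columns of $P_t$ are correct. Find a maximal nonsingular submatrix $P_t[I,J]$ in their intersection. It has order $\operatorname{rank}\widehat Y_t$, so (A.1) gives
$$\widehat Y_t=P_t[:,J]\,P_t[I,J]^{-1}P_t[I,:].$$
After the last round, invert the Fourier transform and test every entry of $\mathcal Y-\mathcal Y^\star$.

**Step 5: counting.** Keep all computed entries over a common denominator. A round raises a degree bound $d'\ge1$ to at most $(n_3+1)(n+1)(d'+1)\le8Nd'$. Hence all computed fractions and all tested polynomials have degree $e^{O(\Lambda)}$. There are $N^{O(1)}$ tests, so their product also has degree $e^{O(\Lambda)}$, in at most $80\varepsilon g$ variables.

By Lemma A.1, each description leads to $e^{O(\varepsilon g\Lambda)}$ runs. A description and a run determine both the rational map that outputs $\mathcal Y$ and the support of $\Delta$. This proves (ii) and (iii). ∎

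### B.2. Proof of Lemma 5.3

Here constants depend on $\alpha$ and $\beta$. Recall that $\varepsilon=3\nu$. Put $K=n_3k$, which is an integer with $nK=kN$, and call $(A,B,g,K)$ the *type* of $\mathcal L$. Split $\operatorname{supp}(\mathcal L-\mathcal L^\star)$ into its part $G_{\rm in}$ in $A\times B\times[n_3]$ and the remainder $G_{\rm out}$. If $K=0$, then $G_{\rm out}$ is empty.

**The inner part.** Fix $\beta_1\in(\beta,1-2\alpha)$. For a fixed set $F$ of $g$ positions,
$$\mathbb Ee^{-\xi D(F)}\le e^{-pg\varphi(\xi)},\qquad\varphi(\xi)=1-(1-\alpha)e^{-\xi}-\alpha e^\xi.$$
Since $\varphi(0)=0$ and $\varphi'(0)>\beta_1$, Markov's inequality with a small fixed $\xi>0$ gives
$$\mathbb P\{D(F)\le\beta_1pg-u\}\le e^{-c_1(pg+u)}\qquad(u\ge0).$$
Take $u=0$ if $w(A,B)=0$, and $u=n\log4/c_1$ otherwise.

For given $A,B$ and $g\ge1$, Proposition 5.1 leaves $e^{O(\varepsilon g\Lambda)}$ possible sets $G_{\rm in}$, and none unless $\varepsilon g>1/4$. For large $C_0$, their total failure probability is at most $e^{-40\varepsilon g\Lambda-c_1u}\le N^{-6}e^{-c_1u}$. There are at most $4^n$ pairs $(A,B)$ and $N^2$ positive values of $g$, and the case $g=0$ is trivial. Hence, with probability at least $1-2N^{-4}$,
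$$D(G_{\rm in})\ge\beta_1pg-C_1nK\qquad\text{for all }\mathcal L.\tag{B.3}$$

**The outer part.** Condition on $\Omega$ and fix a type with $K\ge1$. Let $\mathfrak F$ be the family of sets $G_{\rm out}\cap\Omega$ that arise from this type. It does not depend on $S$. We claim that it has at most
$$e^{O(\varepsilon g\Lambda+nK)}\binom{2s+4nK}{4nK}\tag{B.4}$$
members of size $s$.

Choose a rational map from Proposition 5.1, with variables $x$, whose image contains $\mathcal L[A,B]$. If $g=0$, use the constant map $\mathcal L^\star[A,B]$. Choose also the integers $k_t=\operatorname{rank}\widehat L_t-\operatorname{rank}\widehat L_t[A,B]$. They sum to $K$, so there are at most $n_3^K\le e^{nK}$ choices.

Tests in $x$ alone find a maximal nonsingular submatrix $\widehat L_t[I_t,J_t]$ of each $\widehat L_t[A,B]$. By (A.1),
$$\widehat L_t=\widehat L_t[:,J_t]\,\widehat L_t[I_t,J_t]^{-1}\widehat L_t[I_t,:]+\Phi_t\Psi_t,$$
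where $\Phi_t$ is $n_1\times k_t$ and $\Psi_t$ is $k_t\times n_2$. Let $y$ collect the entries of $\widehat L_t[A^c,J_t]$, $\widehat L_t[I_t,B^c]$, $\Phi_t$ and $\Psi_t$ for all $t$.

Deleting all rows of the $\varepsilon$-spread tensor $\mathcal L[A,B]$ shows that $\sum_t|I_t|\le\varepsilon N$. By (5.1), the number of variables in $y$ is at most
$$\varepsilon N\,w(A,B)+2nK\le4nK.$$

Every entry of $\mathcal L-\mathcal L^\star$ is now a fraction whose denominator depends only on $x$. Its numerator has degree $e^{O(\Lambda)}$ in $x$ and degree at most two in $y$. Test all entries in $\Omega\setminus(A\times B\times[n_3])$. If exactly $s$ are nonzero, then the product in Lemma A.1 has degree $e^{O(\Lambda)}$ in $x$ and at most $2s$ in $y$. That lemma, summed over the choices above, gives (B.4).

Now take $\xi=\frac12\log\frac{1-\alpha}\alpha$ and $q=2\sqrt{\alpha(1-\alpha)}<1$. For $F\subseteq\Omega$, we have $\mathbb E[e^{-\xi D(F)}\mid\Omega]=q^{|F|}$. Since $\sum_s\binom{2s+m}mq^s\le(1-\sqrt q)^{-m-1}$, (B.4) yields
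$$\mathbb E\Big[\sum_{F\in\mathfrak F}e^{-\xi D(F)}\ \Big|\ \Omega\Big]\le e^{C_2(\varepsilon g\Lambda+nK)}.$$
By Markov's inequality, except with probability $e^{-10nK}$, all tensors of this type satisfy
$$D(G_{\rm out})\ge-\xi^{-1}(C_2+10)(\varepsilon g\Lambda+nK).\tag{B.5}$$
As $n\ge\log N$, the failure probability summed over all types is at most
$$4^n(N^2+1)\sum_{K\ge1}e^{-10nK}\le4N^{-6}.$$

Finally, add (B.3) and (B.5). For large $C_0$, the term containing $\varepsilon g\Lambda$ is at most $(\beta_1-\beta)pg$ in absolute value, and (5.2) follows. The total failure probability is at most $2N^{-4}+4N^{-6}\le N^{-3}$. ∎
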